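# The Curvature of No-Shorting Mean–Variance Frontiers under a Random Interest Rate: A Variation Bound and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study continuous-time mean–variance portfolio selection without short selling when all market coefficients, including the interest rate, are random. The coefficients are bounded and the volatility is uniformly nondegenerate. We prove that the second derivative of the minimal variance has finite $p$-variation on every compact interval of feasible means that avoids the mean of the bank-only strategy. The exponent $p<\infty$ depends only on the horizon and the coefficient bounds. This condition is exact in the following sense. Consider a positive function on a compact interval, with positive Lipschitz derivative and with second derivative bounded below by a positive constant. Up to a translation of the mean, it is the standard deviation along an arc of some efficient frontier if and only if its second derivative has finite $p$-variation for some finite $p$. One stock then suffices. In particular, a generic $C^2$ arc of this kind belongs to no frontier.

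**Key words.** Constrained stochastic LQ control, random interest rate, efficient frontier, $p$-variation, linear complementarity, zigzag martingale.

**AMS Subject Classifications.** 93E20, 91G10, 90C33, 26A45

## 1 Introduction

The efficient frontier of a continuous-time Markowitz problem is known explicitly in two main situations. If short selling is allowed and the market is complete, Lim and Zhou [13] showed that the minimal variance is quadratic in the mean, even when the interest rate is random. If short selling is prohibited and the interest rate is deterministic, the frontier is a half-line in the mean–standard deviation plane. This was proved by Li, Zhou and Lim [12] for deterministic coefficients, and by Hu and Zhou [10, Theorem 6.3] for random appreciation and volatility rates. Extensions to semimartingales and to regime switching are given in [4, 9].

The interest rate is the only market coefficient that [10] requires to be deterministic. The assumption allows one to subtract the discounted target from the wealth, which leaves a homogeneous scalar linear–quadratic (LQ) problem. Without it, optimal portfolios can still be characterized by duality [11] or by forward–backward variational inequalities [18]. These characterizations do not say which curves can be frontiers. Shi and Xu [17] remark that the half-line is lost and that their HJB method is hard to apply.

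With finitely many assets and one period, the minimal variance is piecewise quadratic [15], and it may have kinks [5]. Parametric quadratic programs can have exponentially many pieces [7, 14], so counting pieces gives no information in continuous time. In infinite dimensions, the results of Mignot [16] and Haraux [8] give one-sided derivatives of the solution path at each point. They do not bound how often the derivative oscillates.

The first purpose of this paper is to prove such a bound. For bounded coefficients and uniformly nondegenerate volatility, the second derivative of the minimal variance has locally finite $p$-variation away from the mean of the bank-only strategy (Theorem 4.2). Given the horizon and the coefficient bounds, $p$ does not depend on the number of stocks. The result follows from a dimension-free theorem on linear complementarity problems (Theorem 4.1).

The second purpose is to prove a converse. We consider compact arcs of positive functions with positive Lipschitz slope and uniformly positive second derivative. Up to a translation of the mean, such an arc lies on a frontier exactly when its second derivative has finite $p$-variation for some $p$ (Theorem 6.1). The realizing market has one stock, unit volatility and a nonnegative risk premium. Its interest rate is within $O(1/x_0)$ of a constant, where the initial wealth $x_0$ is large. For these arcs, therefore, the variation bound is all that survives of the frontier formula of [10].

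Two tools are borrowed. We write complementarity conditions in the modulus form of van Bokhoven [2]. The construction uses zigzag martingales, or bi-martingales, as in Burkholder [3] and Aumann and Hart [1], here with values in a space of curves. Their elementary steps correspond to series and parallel connections of electrical networks, and their infinite iteration is in the spirit of staircase laminates [6].

Section 2 formulates the problem and Section 3 collects preliminaries. Section 4 proves the variation bound. Section 5 constructs constrained LQ problems with prescribed value functions, and Section 6 turns them into markets. Section 7 lists what remains open.

## 2 Problem Formulation

Let $W$ be an $m$-dimensional Brownian motion on $[0,T]$ with its augmented natural filtration. A prime denotes a derivative, and $\top$ denotes transposition. A *market* consists of progressively measurable processes $r$, $\mu$ and $\sigma$, with values in $\mathbb R$, $\mathbb R^m$ and $\mathbb R^{m\times m}$, that satisfy the following.

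**Assumption (A).** The quantities $|r|$, $|\mu-r\mathbf 1|$, $\|\sigma\|$ and $\|\sigma^{-1}\|$ are bounded by a constant $C_0$. The norms are the Euclidean and operator norms.

A portfolio $u\in H:=L^2_{\mathcal F}(0,T;\mathbb R^m)$ is *admissible* if its components are nonnegative. Its wealth process solves

$$dx=[rx+u^\top(\mu-r\mathbf 1)]\,dt+u^\top\sigma\,dW,\qquad x(0)=x_0>0.$$

Define

$$F(z):=\inf\{\operatorname{Var}x(T):\ u\text{ admissible},\ Ex(T)=z\}.$$

The function $F$ is convex. We call $z$ *feasible* if $F(z)<\infty$. Any arc on which $F$ is strictly increasing belongs to the efficient frontier.

Put $\beta:=\exp\int_0^T r\,dt$ and $z_0:=x_0E\beta$. Thus $z_0$ is the mean of the bank-only strategy $u=0$. The feasible set is $\{z_0\}$, a closed half-line with endpoint $z_0$, or $\mathbb R$.

For $p\ge1$, the $p$-variation of a function $g$ from a subset of $\mathbb R$ to a normed space is

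$$V_p(g):=\sup_{t_0<\dots<t_n}\Big(\sum_i\|g(t_{i+1})-g(t_i)\|^p\Big)^{1/p}.$$

A function defined almost everywhere is said to have finite $p$-variation if its restriction to some set of full measure does. We then use its right-continuous version, continuous at the right endpoint.

**Definition 2.1** A *regular arc* is a function $s:[\zeta_-,\zeta_+]\to(0,\infty)$ such that $s'$ is positive and Lipschitz and $\operatorname{ess\,inf}s''>0$. It is *attainable* if, for some market, some $x_0>0$ and some $c\in\mathbb R$,

$$F(c+\zeta)=s(\zeta)^2,\qquad \zeta\in[\zeta_-,\zeta_+].$$

## 3 Preliminaries

Finite $p$-variation is preserved by sums, products, composition with Lipschitz functions, and monotone changes of variable. For $q>p$,

$$V_q(g)^q\le(2\sup|g|)^{q-p}\,V_p(g)^p. \tag{1}$$

**Lemma 3.1** *If $V_p(g)<\infty$ on $[a,b]$, then for each $n$ the interval can be cut into at most $n$ intervals, on the interior of each of which $g$ has $p$-variation at most $n^{-1/p}V_p(g)$.*

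*Proof.* The function $\omega(t):=V_p(g|_{[a,t]})^p$ is nondecreasing, and $V_p(g|_{[s,t]})^p\le\omega(t)-\omega(s)$. Cut at the points $\inf\{t:\omega(t)\ge k\omega(b)/n\}$, $1\le k<n$. ∎

Write $x(T)=x_0\beta+\Gamma u$, where $\Gamma:H\to L^2(\Omega)$ is linear. The standard estimates for linear forward and backward SDEs give

$$c_1\|u\|\le\|\Gamma u\|\le c_2\|u\|,$$

with positive constants depending only on $C_0$ and $T$. For the lower bound, take $x_0=0$ and note that $(x,\sigma^\top u)$ solves a linear BSDE with bounded coefficients and terminal value $\Gamma u$. Consequently the problem

$$\mathcal V(\lambda):=\min_{u\ge0}E(x(T)-\lambda)^2=\min_z\,[F(z)+(z-\lambda)^2]$$

has a unique solution $u(\lambda)$. Let $z(\lambda)$ be its terminal mean. By strict convexity of the last expression,

$$z=z(\lambda)\iff 2(\lambda-z)\in\partial F(z). \tag{2}$$

Regard $H$ as a real $L^2$ space over $[0,T]\times\Omega\times\{1,\dots,m\}$, and put $A:=\Gamma^*\Gamma$. The optimality conditions are

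$$u\ge0,\qquad \eta:=Au+\Gamma^*(x_0\beta-\lambda)\ge0,\qquad u\eta=0. \tag{3}$$

If $f:=u-\eta$, then $|f|=u+\eta$. Hence (3) gives

$$f(\lambda)=M|f(\lambda)|+d+\lambda e, \tag{4}$$

where

$$M=(I+A)^{-1}(I-A),\qquad d+\lambda e=2(I+A)^{-1}\Gamma^*(\lambda-x_0\beta).$$

The spectrum of $A$ lies in $[c_1^2,c_2^2]$. Therefore $\|M\|\le\gamma$ for some $\gamma=\gamma(C_0,T)<1$.

## 4 Regularity of the Frontier

### 4.1 The Complementarity Path

In this subsection $H$ is any real $L^2$ space, $M$ is any linear operator with $\|M\|\le\gamma<1$, and $f:\mathbb R\to H$ solves (4). Put $g:=|f|$. Both $f$ and $g$ are Lipschitz with constant $\|e\|/(1-\gamma)$. Hence $g$ is differentiable on a set $D$ of full measure and is the integral of its derivative.

**Theorem 4.1** *There are finite constants $p$ and $C$, depending only on $\gamma$, such that $V_p(g'|_D)\le C\|e\|$.*

We shall show that a bounded number of cuts halves the oscillation of $g'$ on any interval. Write

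$$g[a,b]:=\frac{g(b)-g(a)}{b-a},\qquad \operatorname{osc}(J):=\sup_{a,b\in J\cap D}\|g'(a)-g'(b)\|.$$

Any two chord slopes in an open interval $J$ differ by at most $\operatorname{osc}(J)$. The first lemma controls a derivative by two chords.

**Lemma 4.1** *Let $K:=2(1+\gamma)/(1-\gamma)$. If $a<\lambda\in D$ and $b-a\ge2(\lambda-a)$, then*

$$\|g'(\lambda)-g[a,\lambda]\|\le K\,\|g[a,b]-g[a,\lambda]\|.$$

*Proof.* Let $\varsigma$ be the pointwise sign of $f(\lambda)$, with $\operatorname{sign}0=1$. Put

$$n(t):=g(t)-\varsigma f(t)=(I-\varsigma M)g(t)-\varsigma(d+te).$$

Then $n(t)\ge0$ and $n(\lambda)=0$. Thus $n'(\lambda)=0$, and $n[a,\lambda]\le0\le n[\lambda,b]$ pointwise. It follows that

$$\|n'(\lambda)-n[a,\lambda]\|\le\|n[\lambda,b]-n[a,\lambda]\|,$$

and so

$$(1-\gamma)\|g'(\lambda)-g[a,\lambda]\|\le(1+\gamma)\|g[\lambda,b]-g[a,\lambda]\|.$$

Finally, $g[a,b]-g[a,\lambda]=\frac{b-\lambda}{b-a}(g[\lambda,b]-g[a,\lambda])$, and the factor is at least $1/2$. ∎

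The second lemma says that chords from a common point seldom change much.

**Lemma 4.2** *There are numbers $\omega_N\to0$, depending only on $\gamma$, with the following property. If $\operatorname{osc}(J)\le\varepsilon$ and $t_0<\dots<t_{N+1}$ lie in $J$, then $G_i:=g[t_0,t_i]$ satisfies*

$$\frac1N\sum_{i=1}^N\|G_{i+1}-G_i\|\le\omega_N\,\varepsilon.$$

*Proof.* Put $h_i:=t_i-t_0$ and $R_i:=G_i-G_1$, so that $\|R_i\|\le\varepsilon$. For $k\in H$ define

$$\Phi_i(k):=\frac{|f(t_0)+h_i(f[t_0,t_1]+k)|-|f(t_0)|}{h_i}-G_1.$$

By (4), $R_i=\Phi_i(MR_i)$. Each $\Phi_i$ is $1$-Lipschitz, so $\|\Phi_i(k)\|\le4\varepsilon$ when $\|k\|\le2\varepsilon$. By convexity of the absolute value, $\Phi_i(k)$ is pointwise nondecreasing in $i$. For such $k$ we therefore have

$$\sum_i\|\Phi_{i+1}(k)-\Phi_i(k)\|^2\le\|\Phi_{N+1}(k)-\Phi_1(k)\|^2\le64\varepsilon^2. \tag{5}$$

Set $R_i^0:=0$ and $R_i^{j+1}:=\Phi_i(MR_i^j)$. Then $\|R_i^j-R_i\|\le\gamma^j\varepsilon$ and $\|R_i^j\|\le2\varepsilon$. Let $\delta_j\varepsilon$ be the average of $\|R^j_{i+1}-R^j_i\|$ over $i$.

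Consider a block of $L$ consecutive increments starting at index $i_0$. Let $\Delta$ be the sum of the norms of the increments of $R^j$ in this block. With $k=MR^j_{i_0}$, each increment of $R^{j+1}$ in the block has norm at most

$$2\Delta+\|\Phi_{i+1}(k)-\Phi_i(k)\|.$$

By (5), these norms sum to at most $2L\Delta+8\varepsilon\sqrt L$. Summing over complete blocks, and bounding each remaining increment by $4\varepsilon$, gives

$$\delta_{j+1}\le2L\delta_j+8L^{-1/2}+4L/N\qquad\text{for every }L\ge1.$$

Since $\delta_0=0$, induction shows that each $\delta_j$ tends to zero as $N\to\infty$, uniformly in all the data. The average in the statement is at most $(\delta_j+2\gamma^j)\varepsilon$ for every $j$. ∎

**Lemma 4.3** *There is $n=n(\gamma)$ such that every open interval $J$ with $\operatorname{osc}(J)\le\varepsilon$ can be cut into at most $n$ open intervals with oscillation at most $\varepsilon/2$.*

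*Proof.* Call $[a,b]\subset J$ *bad* if $a,b\in D$ and $\|g'(a)-g'(b)\|>\varepsilon/2$. Choose $l$ with $\omega_{3l-1}<1/(6(2K+1))$.

Suppose there are $n$ disjoint bad intervals. Colour each triple $a<a_1<a_2$ of their left endpoints according to whether $a_2-a_1\ge a_1-a$. If $n$ is large in terms of $l$, Ramsey's theorem gives a monochromatic set $c_0<\dots<c_{3l}$. Reflecting the $\lambda$-axis preserves the form of (4), so we may assume that

$$c_{j+1}-c_0\ge2(c_j-c_0).$$

Each $[c_j,c_{j+1}]$ contains a bad interval.

For $1\le j\le l$, choose a bad interval $[a_j,b_j]\subset[c_{3j-2},c_{3j-1}]$. Put $G(t):=g[c_0,t]$. Apply Lemma 4.1 at $a_j$ and at $b_j$, with outer points $c_0$ and $c_{3j}$. This gives

$$\varepsilon/2<(2K+1)\big(\|G(b_j)-G(a_j)\|+\|G(c_{3j})-G(b_j)\|\big).$$

Summing over $j$ contradicts Lemma 4.2 for the $3l$ points $a_j,b_j,c_{3j}$. Thus, for some $n=n(\gamma)$, there are no $n$ disjoint bad intervals.

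Now put $\tau_0:=\inf J$ and

$$\tau_{j+1}:=\inf\{b:\ [a,b]\text{ is bad and }a>\tau_j\},$$

with $\inf\emptyset:=\sup J$. The interval $(\tau_j,\tau_{j+1})$ contains no bad interval. If $\tau_n<\sup J$, we could choose $n$ disjoint bad intervals, proceeding from right to left. Hence $\tau_n=\sup J$. ∎

*Proof of Theorem 4.1.* Let $\varepsilon_0:=2\|e\|/(1-\gamma)$. By Lemma 4.3, at most $n^k$ points cut $\mathbb R$ into open intervals of oscillation at most $2^{-k}\varepsilon_0$. Along an increasing sequence in $D$, at most $2n^k$ increments of $g'$ can therefore exceed $2^{-k}\varepsilon_0$ in norm. Thus

$$V_p(g'|_D)^p\le\sum_{k\ge0}2n^{k+1}2^{-kp}\varepsilon_0^p,$$

and the series converges when $2^p>n$. ∎

### 4.2 The Minimal Variance

**Theorem 4.2** *Under Assumption (A) there is $p=p(C_0,T)<\infty$ with the following property. Let $Z$ be a compact interval of feasible means. If $z_0\notin Z$, then $F$ has a Lipschitz derivative on $Z$. Whenever $F$ has a Lipschitz derivative on $Z$, the function $F''$ has finite $p$-variation on $Z$.*

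*Proof.* We have $u=(g+f)/2$. By (4), $z(\lambda)$ is a continuous affine function of $(g(\lambda),\lambda)$. Theorem 4.1 shows that $z'$ has finite $p$-variation on $D$.

Fix $\lambda\in D$. Nonnegativity forces $u'=0$ on $\{u=0\}$ and $\eta'=0$ on $\{\eta=0\}$. Hence $\langle\eta',u'\rangle=\langle\eta',u\rangle=0$. Since $\eta'=Au'-\Gamma^*1$, this gives

$$z'=\|\Gamma u'\|^2,\qquad z-z_0=\langle\Gamma u',\Gamma u\rangle,$$

and therefore

$$(z-z_0)^2\le z'\,\|\Gamma u\|^2. \tag{6}$$

If $z_0\notin Z$, then $Z$ lies in the interior of the feasible set. By (2), the set $\{\lambda:z(\lambda)\in Z\}$ is a compact interval that is mapped onto $Z$. On it, (6) bounds $z'$ below by a positive constant. The inverse function $\lambda(z)$ is thus Lipschitz, and so is $F'(z)=2(\lambda(z)-z)$.

Whenever $F'$ is Lipschitz on $Z$, the map $\lambda(z)=z+F'(z)/2$ is increasing and bi-Lipschitz. Almost everywhere,

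$$1+\tfrac12F''(z)=\frac1{z'(\lambda(z))},$$

and the denominator is bounded away from zero. The last assertion follows. ∎

## 5 LQ Problems with Prescribed Value Functions

Let $\widetilde W$ be a scalar Brownian motion. We shall choose bounded random variables $w>0$ and $\xi$ so that

$$v(y)=\min_{\alpha\ge0}\ \frac12E\Big[w\Big(y+\int_0^{T/2}\alpha\,d\widetilde W-\xi\Big)^2\Big] \tag{7}$$

is a prescribed function on a compact interval $I$. The minimum is over square-integrable progressively measurable processes. In Section 5.2 we prescribe $v''$. In Section 5.3 we also match $v$ and $v'$.

### 5.1 Trees

A *tree* is a rooted tree in which each node has finitely many ordered children, with positive transition probabilities. We require the walk from the root to reach a leaf almost surely. Each node carries two functions $X,Y$ on $I$. These labels are uniformly bounded over the tree and satisfy the following conditions.

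- **(T1)** The labels of a non-leaf node are the means of the labels of its children.
- **(T2)** For each node and each $y\in I$, the values $X(y)$ and $Y(y)$ are both nondecreasing along the ordered children, and one of them is constant.
- **(T3)** Each leaf carries constants $w>0$ and $\xi$ such that $Y=w(X-\xi)$ on $I$.

The tree *realizes $v$ with bound $B$* if $X(y)=y$ at the root, if

$$B^{-1}\le w\le B,\qquad B^{-1}\le Y\le B,\qquad |X|\le B$$

at all leaves, and if $v=E[Y^2/(2w)]$. The expectation refers to the leaf reached by the walk. In that case $|\xi|\le B+B^2$.

**Lemma 5.1** *Suppose a tree realizes $v$. Its walk can be generated by $\widetilde W|_{[0,T/2]}$ so that (7) holds on $I$, with the leaf value $X(y)$ as optimal terminal state. Moreover, $v$ is $C^1$ and $v'$ is the root label $Y$.*

*Proof.* Take $0=t_0<t_1<\cdots$ increasing to $T/2$. At depth $n$, choose the child as a nondecreasing function of $\widetilde W(t_{n+1})-\widetilde W(t_n)$.

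A bounded nondecreasing function of a Brownian increment has a nonnegative integrand in its martingale representation, because the heat semigroup preserves monotonicity. By (T1), (T2) and boundedness, the leaf values satisfy

$$X=y+\int\alpha\,d\widetilde W,\qquad Y=Y_{\rm root}(y)+\int\chi\,d\widetilde W,\qquad \alpha,\chi\ge0,\quad\alpha\chi=0.$$

Let $X_1=y_1+\int\alpha_1\,d\widetilde W$ with $\alpha_1\ge0$. By (T3),

$$\tfrac12E[w(X_1-\xi)^2]\ge v(y)+E[Y(X_1-X)]\ge v(y)+Y_{\rm root}(y)(y_1-y).$$

Taking $y_1=y$ proves (7). The same inequality, together with the competitor $X+y_1-y$, gives

$$0\le v(y_1)-v(y)-Y_{\rm root}(y)(y_1-y)\le\tfrac12B(y_1-y)^2.$$

This proves the last assertion. ∎

**Lemma 5.2** *Realizability is preserved by positive multiples, increasing affine changes of variable, finite sums, and addition of a nonnegative constant. The new bound is controlled by the old bounds and the parameters of the operation.*

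*Proof.* Conditions (T1)–(T3) survive increasing affine changes of all the labels $X$ or of all the labels $Y$. This gives the first two operations.

Suppose $v_1,v_2$ have bound $B$. Put $\pi_2=1/(1+B^2)$ and $\pi_1=1-\pi_2$. Attach trees for $v_1/\pi_1$ and $v_2/\pi_2$ to a new root, with probabilities $\pi_1,\pi_2$. Then $v_1'/\pi_1\le v_2'/\pi_2$, so (T2) holds and $v_1+v_2$ is realized.

To add a constant, split each leaf in two. Keep $X$ and $w$, and replace $Y$ by $Y+w\Delta$, where $\Delta$ has mean zero and takes the values $-1/(2B^2)$ and $\Delta_+>0$. The value increases by $\Delta_+E[w]/(4B^2)$. ∎

### 5.2 Prescribing the Second Derivative

Suppose a node has increasing Lipschitz labels with derivatives $a=X'$ and $b=Y'$. Let $b=\sum_{j=1}^k\pi_jb_j$, where the $b_j$ are positive functions and the $\pi_j$ are probabilities. A *$Y$-move* creates $k$ children with the same label $X$ and with $Y_j'=b_j$.

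Each $Y_j$ has oscillation at most $\ell:=\int b/\min_j\pi_j$. We space their initial values $\ell$ apart, and add a common constant so that their mean is $Y$. Then (T1) and (T2) hold, and

$$|Y_j-Y|\le \frac{k}{\min_j\pi_j}\int b. \tag{8}$$

An *$X$-move* is defined by exchanging the roles of $X$ and $Y$.

**Lemma 5.3** *Suppose $b/a$ is a step function with at most $k$ pieces and with values in $[g_-,g_+]\subset(0,\infty)$. Then $(X,Y)$ is the root of a finite tree with weights $w\in[2^{-k}g_-,2^kg_+]$. Its labels differ from $X$ and $Y$ by at most $C_k\int a$ and $C_k\int b$, respectively.*

*Proof.* For one piece, the root is a leaf.

For two pieces, choose $w_1<w_2$ whose harmonic and arithmetic means are the smaller and the larger slope. Take two equally likely leaves, lying on the lines of slopes $w_1,w_2$ through the corner of the curve $(X,Y)$. On the steeper piece, let both leaves share the label $X$ of the root. On the other piece, let them share its label $Y$. Then (T1) holds. Condition (T2) holds with the order $w_1,w_2$ at a convex corner, and with the reverse order at a concave corner. In each coordinate, the displacement of a leaf from the corner is at most twice that of the root.

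Let $k\ge3$, and suppose the last jump of $b/a$ is upward, of size $\Delta$. Make a $Y$-move with equal probabilities and

$$b_1=(g_-+2\Delta\,1_{\text{last piece}})\,a,\qquad b_2=2b-b_1.$$

The new ratios have two and at most $k-1$ pieces, respectively, and their values lie in $[g_-,2g_+]$. If the last jump is downward, exchange $X$ and $Y$. Induction and (8) finish the proof. ∎

The next lemma is where finite variation of an arbitrary order enters the construction.

**Lemma 5.4** *For each $q\ge1$ there is $B_0$ with the following property. Let $\varphi$ be Lipschitz on $[0,1]$, with $1\le\varphi'\le2$ and $V_q(\varphi')\le1$. Then $(y,\varphi(y))$ is the root of a tree whose weights lie in $[B_0^{-1},B_0]$ and whose labels differ from those of the root by at most $B_0$.*

*Proof.* Call a node *active of size $\ell$* if, when $X$ is used as the parameter, its derivatives are $(1,g)$ on an interval of length $\ell$, with $1\le g\le2$ and $V_q(g)\le1$. The root is active of size $1$. Fix an even $N\ge10$ such that

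$$48\,(2/N^2)^{1/q}\le1.$$

We describe one round of three moves from an active node. Using Lemma 3.1, cut its interval into $N^2$ intervals $J_{ij}$, each of length at most $2\ell/N^2$, on whose interiors $V_q(g)\le(2/N^2)^{1/q}$. Group them into $N$ consecutive blocks $I_i=\bigcup_{j=1}^NJ_{ij}$.

*First move.* Make a $Y$-move with $N$ equally likely children and

$$b_i=\tfrac12+N(g-\tfrac12)1_{I_i}.$$

Then $b_i\le2N$ and $\int b_i\le4\ell$. Put $c_i:=b_i/(4N)\le1/2$.

*Second move.* At child $i$, make an $X$-move. It has $N$ children of probability $1/(2N)$, with

$$a_{ij}=c_i+2N(1-c_i)1_{J_{ij}},$$

and one child of probability $1/2$, with

$$a_{i0}=c_i1_{I_i}+(2-c_i)1_{I_i^c}.$$

The mean of these functions is $1$, as required, and $\int a_{ij}\le5\ell/N\le\ell/2$ for $j\ge1$. The ratio $b_i/a_{i0}$ is constant on $I_i$ and constant off $I_i$. We complete that child by Lemma 5.3.

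*Third move.* At child $(i,j)$ with $j\ge1$, the ratio $\rho:=b_i/a_{ij}$ equals $4N$ off $J_{ij}$. On $J_{ij}$,

$$\rho=\frac{2c_i}{1-c_i+c_i/(2N)},\qquad c_i=\frac{g-1/2}{4}+\frac1{8N}\in\Big[\frac18,\frac12\Big].$$

There $\rho$ lies in $[1/4,2]$ and is a $2$-Lipschitz function of $g$. Let $\rho_*$ be its infimum over the interior of $J_{ij}$, and put

$$\tilde g:=1+8(\rho-\rho_*)1_{J_{ij}}.$$

Make a $Y$-move with probabilities $1/8$ and $7/8$, and with ratios $\tilde g$ and $(8\rho-\tilde g)/7$. The second ratio has at most three pieces and takes values in $[1/7,5N]$, so Lemma 5.3 completes that child. By the choice of $N$, we have $1\le\tilde g\le2$ and $V_q(\tilde g)\le1$. Since $q$-variation is unchanged by reparametrization, the first child is active, of size at most $\ell/2$.

Repeat the round at every active node. The walk remains active through a round with probability $1/16$, so it reaches a leaf almost surely. All weights lie in a compact subinterval of $(0,\infty)$ that depends only on $N$. By (8) and Lemma 5.3, the labels change by at most $C(N)2^{-n}$ in round $n$. These changes are summable. ∎

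For functions on $[0,1]$, define

$$\|v\|_q:=|v(0)|+|v'(0)|+\sup|v''|+V_q(v'').$$

**Corollary 5.1** *For each $q\ge1$ there is a quadratic polynomial $h$ such that all functions $v$ with $\|v-h\|_q\le1/2$ are realizable with a common bound.*

*Proof.* Take $h''=3/2$, $h'(0)=B_0+2$ and $h(0)=1+B_0(2B_0+5)^2/2$. Apply Lemma 5.4 to $\varphi=v'$. All labels $Y$ lie in $[1,2B_0+5]$. By Lemma 5.1, the tree realizes a function with derivative $v'$ whose value at $0$ is at most $h(0)-1$. Add the missing constant by Lemma 5.2. ∎

### 5.3 Prescribing the Function

Corollary 5.1 requires $v$ and $v'$ to be large. To remove this requirement, we first approximate the target, and then use a small multiple of Corollary 5.1 to correct the error exactly.

**Lemma 5.5** *Let $\psi$ be positive, strictly increasing, convex and piecewise affine on a compact interval $I$. Then $\psi^2/2$ is a uniform limit of realizable functions with piecewise affine derivatives.*

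*Proof.* We use induction on the number of corners. If there are none, one leaf realizes $\psi^2/2$.

Otherwise let $t$ be the last corner, and write

$$\psi(y)=\psi_2\big(y+c(y-t)^+\big),\qquad c>0,$$

where $\psi_2$ has one corner fewer. By induction, choose a realizable $v_2$, with piecewise affine derivative, that approximates $\psi_2^2/2$ on $[\min I,\max I+c|I|]$. Put $\pi:=c/(1+c)$ and

$$\varphi_1(y):=\varepsilon(1+y-\min I)+\varepsilon^{-1}(y-t)^+,\qquad \varphi_2:=\frac{v_2'}{1-\pi}.$$

The two-leaf tree of Lemma 5.3 with root $(y,\varphi_1)$ has positive labels $Y$. Indeed, they equal $\varphi_1$ to the left of $t$ and are at least $\varphi_1(t)$ to the right. It realizes a function $v_1$ with $v_1'=\varphi_1$ and

$$v_1(t)=\frac{\varphi_1(t)^2}{2\varepsilon}=O(\varepsilon).$$

Take $\varepsilon$ so small that $\varphi_1(t)<\min\varphi_2$. If $\varphi_1(y)\le\varphi_2(y)$, put $y_1=y_2=y$. Otherwise there is a unique $y_1\in(t,y)$ such that

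$$\varphi_1(y_1)=\varphi_2(y_2),\qquad\text{where }y_2:=y+c(y-y_1).$$

Attach to a new root the tree of $v_1$, evaluated at $y_1$, and the tree of $v_2/(1-\pi)$, evaluated at $y_2$. Give them probabilities $\pi$ and $1-\pi$. Then $\pi y_1+(1-\pi)y_2=y$, and (T2) holds in both cases.

We always have $\min(y,t)\le y_1\le y$ and $\varphi_1(y_1)\le\max\varphi_2$. Hence $y_1=\min(y,t)+O(\varepsilon)$ and $v_1(y_1)=O(\varepsilon)$. The new tree therefore realizes

$$\pi v_1(y_1)+v_2(y_2)=v_2\big(y+c(y-t)^+\big)+O(\varepsilon).$$

Its derivative $\pi\varphi_1(y_1)+(1-\pi)\varphi_2(y_2)$ is piecewise affine. ∎

**Lemma 5.6** *Let $q>1$. Suppose $f''$ is Lipschitz on $[0,1]$, with $f,f'>0$ and $f''>f'^2/(2f)$. Then $f$ is a $\|\cdot\|_q$-limit of realizable functions.*

*Proof.* Extend $f$ to a slightly larger interval, keeping these properties. There $\sqrt{2f}$ is increasing and convex. By Lemma 5.5, $f$ is a uniform limit of realizable functions $v_n$ whose second derivatives are step functions.

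Let $\varrho$ be a smooth probability density with small support. As the support shrinks to $0$, we have $f*\varrho\to f$ in $\|\cdot\|_q$, by (1) with $p=1$. For fixed $\varrho$, we have $v_n*\varrho\to f*\varrho$ in $C^3[0,1]$.

Now fix $n$. Replace $\varrho$ by finitely supported probability measures on its support whose distribution functions converge uniformly to that of $\varrho$. Since $v_n''$ is a step function, the second derivatives of the convolutions converge uniformly and have bounded total variation. By (1), the convolutions converge in $\|\cdot\|_q$. They are finite averages of translates of $v_n$, so they are realizable by Lemma 5.2. ∎

Let $\mathcal C(K,p)$ be the class of $C^{1,1}$ functions $v$, each defined on a compact interval $I\subset[-K,K]$ of length at least $1/K$, such that

$$\frac1K\le v,v'\le K,\qquad \frac{v'^2}{2v}+\frac1K\le v''\le K,\qquad V_p(v'')\le K.$$

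**Theorem 5.1** *All functions in $\mathcal C(K,p)$ are realizable with a bound that depends only on $K$ and $p$. If in addition $v''\le1-2/K$, the realization can be chosen with $w\le1-1/K$.*

*Proof.* For the first assertion, we may rescale to $I=[0,1]$ at the cost of enlarging $K$. Put $q=2p$, and let $h$ be given by Corollary 5.1. We choose constants $\delta,\varepsilon,\varepsilon_1,\Lambda$ in this order, depending only on $K$ and $p$.

*Step 1: decomposition of the second derivative.* Choose $\delta>0$ so that $v_0:=v-\delta h\in\mathcal C(2K,p)$ for all $v$ under consideration. Sample $v_0''$ on a partition from Lemma 3.1. This gives a step function $\bar g$, with at most $n=n(\varepsilon,K,p)$ pieces, such that

$$|v_0''-\bar g|\le\varepsilon,\qquad V_p(\bar g)\le K.$$

By (1), $V_q(v_0''-\bar g)=O(\sqrt\varepsilon)$. Define

$$g_\Lambda(y):=\inf_{t\in I}\{\bar g(t)+\Lambda|y-t|\},\qquad d:=\bar g-g_\Lambda,\qquad \bar d:=\varepsilon_1\lfloor d/\varepsilon_1\rfloor.$$

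The function $d$ takes values in $[0,2K]$ and is convex on each piece of $\bar g$. It vanishes at distance more than $2K/\Lambda$ from the breakpoints. Hence $d$ and $\bar d$ have total variation at most $6nK$, and the number of pieces of $\bar d$ is bounded independently of $\Lambda$. By (1),

$$\sup|d-\bar d|+V_q(d-\bar d)\to0\quad\text{as }\varepsilon_1\to0,$$

uniformly in $\Lambda$.

*Step 2: the part near the breakpoints.* Apply Lemma 5.3 with $X(y)=y$ and $b=\Lambda^{-1}+\bar d$. Here $\Lambda^{-1}\le\int b=O(\Lambda^{-1})$. Choose the root value $Y(0)=(C_k+1)\int b$. Then all labels $Y$ are positive and of order $\Lambda^{-1}$, and all weights are at least a constant multiple of $\Lambda^{-1}$. We obtain a realizable function $v_1$ with

$$v_1''=\Lambda^{-1}+\bar d,\qquad v_1,\ v_1'=O(\Lambda^{-1}).$$

Its bound depends only on the constants chosen.

*Step 3: the Lipschitz part.* Define $f$ by $f''=g_\Lambda$, $f(0)=v_0(0)$ and $f'(0)=v_0'(0)$. Then

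$$(v_0-f-v_1)''=(v_0''-\bar g)+(d-\bar d)-\Lambda^{-1}.$$

Also $\|f-v_0\|_{C^1}=O(\varepsilon+n/\Lambda)$, and

$$f''(y)\ge\inf_{|t-y|\le2K/\Lambda}v_0''(t)-\varepsilon.$$

Take $\varepsilon$ small, then $\varepsilon_1$ small, and then $\Lambda$ large. We obtain $\|v_0-f-v_1\|_q\le\delta/4$ and

$$\frac1{4K}\le f,f'\le4K,\qquad \frac{f'^2}{2f}+\frac1{4K}\le f''\le2K,\qquad\operatorname{Lip}(f'')\le\Lambda.$$

The functions satisfying these last inequalities form a compact set for $\|\cdot\|_q$, by the Arzelà–Ascoli theorem and (1). By Lemma 5.6, a fixed finite list of realizable functions contains some $v_2$ with $\|f-v_2\|_q\le\delta/4$. Thus

$$v=v_1+v_2+\delta v_3,\qquad\|v_3-h\|_q\le\tfrac12.$$

Corollary 5.1 and Lemma 5.2 prove the first assertion.

*Step 4: reduction of the weights.* Return to the original interval, suppose $v''\le1-2/K$, and put $\kappa:=1-1/K$. Define

$$\hat y:=y-\frac{v'(y)}\kappa,\qquad\hat v(\hat y):=v(y)-\frac{v'(y)^2}{2\kappa}.$$

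The map $y\mapsto\hat y$ is increasing and uniformly bi-Lipschitz. At corresponding points,

$$\hat v'=v',\qquad\frac1{\hat v''}=\frac1{v''}-\frac1\kappa,\qquad \hat v-\frac{\hat v'^2}{2\hat v''}=v-\frac{v'^2}{2v''}\ge K^{-3}.$$

Hence $\hat v\in\mathcal C(K_1,p)$ for some $K_1=K_1(K)$. Realize it with a bound $B\ge2$ depending only on $K$ and $p$, and put $\pi:=\kappa/B$.

Give a new root two children. The first has probability $1-\pi$ and is a leaf with

$$Y=v',\qquad X=\frac{v'/\kappa-C}{1-\pi},\qquad w=(1-\pi)\kappa.$$

The second has probability $\pi$. It carries the tree of $\hat v$, evaluated at $\hat y$, with each label $X$ replaced by $(X+C)/\pi$. This multiplies its weights by $\pi$.

The two children share $Y$. Their labels $X$ have mean $y$, and they are ordered if $C=C(K,p)$ is large. All weights are at most $\kappa$, and the realized function is $v'^2/(2\kappa)+\hat v(\hat y)=v$. ∎

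## 6 Application to Mean–Variance Frontiers

**Theorem 6.1** *For a regular arc $s$, the following are equivalent.*

1. *The arc $s$ is attainable, with some number of stocks.*
2. *The function $s''$ has finite $p$-variation for some $p<\infty$.*
3. *For any $T,r_0>0$ there is $C$ such that, for every sufficiently large $x_0$, there is a one-stock market with*
$$\sigma=1,\qquad|r-r_0|\le C/x_0,\qquad0\le\mu-r\le C,$$
*in which*
$$F(x_0e^{r_0T}+\zeta)=s(\zeta)^2\quad\text{for all }\zeta\in[\zeta_-,\zeta_+].$$

*Proof.* Clearly 3 implies 1. If 1 holds, then $F$ has a Lipschitz derivative on the translated interval. Theorem 4.2 and the identity $s''=((s^2)''-2s'^2)/(2s)$ give 2. It remains to show that 2 implies 3.

*Step 1: the target value function.* Put $G:=s^2/2$, and define $U$ by

$$\tau=\zeta+G'(\zeta),\qquad U(\tau)=G(\zeta)+\tfrac12G'(\zeta)^2.$$

At corresponding points,

$$U'=G',\qquad\frac1{U''}=1+\frac1{G''},\qquad U-\frac{U'^2}{2U''}=\frac{s^3s''}{2G''}.$$

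Thus $U$ belongs to some class $\mathcal C(K,p)$, and $\sup U''<1$.

Let $L:=x_0e^{r_0T}$ be large. Define

$$v_L(y):=(1-y/L)^2\,U(\tau),\qquad\tau=\frac{Ly}{L-y},$$

on the interval of those $y$ for which $\tau$ lies in the domain of $U$. Differentiation gives

$$v_L'=U'-\frac2L\Big(1-\frac yL\Big)U,\qquad v_L''=\frac{U''}{(1-y/L)^2}-\frac{2U'}{L-y}+\frac{2U}{L^2}.$$

After enlarging $K$, we have $v_L\in\mathcal C(K,p)$ and $v_L''\le1-2/K$ for all large $L$.

Apply Theorem 5.1 and Lemma 5.1 with $\widetilde W=-W$. We obtain $\mathcal F_{T/2}$-measurable variables $w,\xi$ for which (7) equals $v_L$. The variables $\xi$ and $1/w$ are bounded independently of $L$, and $w\le1-1/K$. The optimal terminal states satisfy $X(y)-\xi>0$.

*Step 2: the market.* Set $\sigma=1$. On $[0,T/2]$ let $r=\mu=r_0$. On $(T/2,T]$ let

$$r=r_0-\frac2T\log(1-\xi/L),\qquad\mu=r+\theta,$$

where $\theta>0$ is defined by

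$$e^{-\theta^2T/2}=w\,(1-\xi/L)^2. \tag{9}$$

For large $L$, the right side of (9) lies in a fixed compact subinterval of $(0,1)$. The coefficients are therefore well defined and adapted, and they satisfy the bounds in 3.

*Step 3: its value function.* Fix $y$ in the domain of $v_L$, and put $\lambda:=L+\tau=L/(1-y/L)$. On the second half of the horizon, define

$$S(t):=\lambda-e^{\int_t^Tr}\,x(t),\qquad\tilde u(t):=e^{\int_t^Tr}\,u(t).$$

Then $dS=-\tilde u(\theta\,dt+dW)$. Itô's formula gives

$$ES(T)^2=E\big[e^{-\theta^2T/2}S(T/2)^2\big]+E\int_{T/2}^Te^{-\theta^2(T-t)}(\tilde u-\theta S)^2\,dt. \tag{10}$$

Solving the wealth equation on the first half gives

$$S(T/2)=\frac{\lambda/L}{1-\xi/L}\Big(y+\int_0^{T/2}\alpha\,d\widetilde W-\xi\Big),\qquad\alpha(t)=\frac L\lambda e^{r_0(T-t)}u(t).$$

By (7) and (9), the first term on the right of (10) has minimum

$$2(\lambda/L)^2v_L(y)=2U(\tau).$$

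At the minimizer, $S(T/2)$ is positive and bounded. Under the feedback $\tilde u=\theta S$, the process $S$ stays positive and is square integrable. This feedback is therefore admissible, and it makes the second term vanish. Hence

$$\mathcal V(L+\tau)=2U(\tau).$$

*Step 4: its frontier.* Let $\zeta\in(\zeta_-,\zeta_+)$, and let $x^\lambda$ be the optimal wealth for $\lambda=L+\tau$. The function

$$\lambda_1\mapsto E(x^\lambda(T)-\lambda_1)^2-\mathcal V(\lambda_1)$$

has a minimum at $\lambda$. Differentiating gives $\lambda-z(\lambda)=U'(\tau)=\tau-\zeta$. Thus $z(\lambda)=L+\zeta$, and

$$F(L+\zeta)=\mathcal V(\lambda)-(\tau-\zeta)^2=2G(\zeta)=s(\zeta)^2.$$

Since $z(\cdot)$ is continuous, the same identities hold at the endpoints. ∎

**Corollary 6.1** *Every regular arc with a Hölder continuous second derivative is attainable with one stock. The attainable $C^2$ arcs nevertheless form a meagre subset of the open set of regular arcs in $C^2[\zeta_-,\zeta_+]$. The exponent in Theorem 4.2 cannot be chosen independently of the market, even when $m=1$.*

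*Proof.* An $\alpha$-Hölder function has finite $1/\alpha$-variation, which gives the first assertion.

On $[0,1/2]$, consider the regular arcs defined by

$$s(0)=s'(0)=1,\qquad s''(\zeta)=3+\omega(\zeta)\sin(1/\zeta).$$

If $\omega(\zeta)=\zeta^\alpha$ with $0<\alpha\le1$, then $s''$ is Hölder continuous, so $s$ is attainable with one stock. Sampling at the extrema of the sine shows that $V_p(s'')=\infty$ for $p\le1/\alpha$. This proves the last assertion.

If $\omega(\zeta)=1/|\log\zeta|$, then $s$ is $C^2$, but the same sampling gives $V_p(s'')=\infty$ for every $p$. This arc is not attainable in any market.

Finally, the attainable $C^2$ arcs lie in the union of the closed sets $\{s:V_n(s'')\le n\}$, $n\ge1$. Each of these sets has empty interior, as one sees by adding a small multiple of a rescaled copy of the last example. ∎

## 7 Concluding Remarks

With a deterministic interest rate, the no-shorting frontier of [10] is a half-line whose slope comes from one extended Riccati equation. With a random rate and under Assumption (A), we have found the exact restriction on regular arcs up to translation: the second derivative must have finite variation of some finite order. Adding stocks does not enlarge this class of arcs.

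Theorem 6.1 does not cover arcs whose curvature vanishes, arcs with zero slope or zero risk at an endpoint, or unbounded arcs. It does not identify all the translates that occur. The constructed coefficients are path dependent, and Markovian models with smooth coefficients may force more regularity. The exponent supplied by Theorem 4.1 is very large, because the proof uses Ramsey's theorem. Its best value as a function of $\gamma$ remains open.
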